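# An Adjacent Leader Proof of the Ramanujan Bound for Positively Weighted Networks of Every Average Degree d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the design of communication topologies for decentralized learning under a budget on the number of links. Fix a real number $d\ge3$. We prove that every fixed, average-preserving mixing matrix on $n$ workers, with nonnegative off-diagonal entries and at most $dn/2$ links, has consensus factor at least $2\sqrt{d-1}/d-o(1)$ as $n\to\infty$. Degrees, link weights, self-weights and short cycles are otherwise unrestricted. For integer $d$, regular graphs with uniform weights attain the bound asymptotically. This proves, for all $d\ge3$, the conjecture of Batson, Spielman and Srivastava that the Alon–Boppana bound extends to weighted graphs of average degree $d$. For $2<d<3$, where the Ramanujan formula can fail, we prove a different lower bound. As $d\to2$, a regular core with degree-one followers matches the resulting bound on the spectral gap to within one percent. The proof builds test vectors by letting each worker follow adjacent leaders, chosen according to a Green's function.

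## 1 Introduction

In decentralized stochastic gradient descent (SGD), workers replace a parameter server by repeated averaging with their neighbors [1]. Convergence guarantees depend on how quickly this averaging removes disagreement [2], while the communication cost grows with the number of links. Topology design seeks the fastest averaging for a given number of links [3, 4].

He, Wang and Choromanska [5] approach this trade-off with Adjacent Leader Decentralized SGD (AL-DSGD). They observe that workers of low degree lag behind, and ask how to accelerate the system without making the network denser. Their method reweights neighbors according to degree and performance, and it switches between graphs. To know what such mechanisms can gain, one needs the baseline: how fast is the best fixed network with the same number of links, when all degrees and weights may be optimized?

For $d$-regular graphs with uniform weights, the answer is the Ramanujan value $2\sqrt{d-1}/d$ [6, 7]. Batson, Spielman and Srivastava [8, Section 4] conjectured that weighted graphs of average degree $d$ can do no better. Expressed as a consensus factor, their lower bound is about $1/\sqrt d$. Srivastava and Trevisan [9] obtained $(2-o_d(1))/\sqrt d$ for graphs of large girth. Chen, Shi and Trevisan [10] obtained the same asymptotic bound for symmetric doubly stochastic matrices and for graphs with few short odd cycles, and left the general case as a conjecture. Polyanskii and Sadykov [11] treat graphs whose weighted degrees are all equal, under restrictions on $d$. Ma, Tang, Wang and Zheng [12] study Spielman's formulation of the question in terms of the Laplacian eigenratio.

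***What do we prove?*** We prove the exact Ramanujan bound for every fixed real $d\ge3$ and all nonnegative link weights, as $n\to\infty$. At an integer budget, therefore, no combination of imbalanced degrees and average-preserving nonnegative link weights asymptotically beats a good regular graph. The bound also applies to independent random activation of the links of a fixed graph, as in MATCHA [13].

***What happens in sparser networks?*** Below average degree three, the same argument gives a different curve. Networks with a regular core and degree-one followers lie on a curve of the same form.

***Which ideas are borrowed?*** Sign-alternating test vectors are standard in Alon–Boppana arguments [6, 9]. Square roots of random walk kernels appear in entropy inequalities [14]. We also use the classical ground-state (Doob) transform and a finite form of mass transport [15]. The new ingredients are two randomized rules for following leaders. They charge the loss caused by cycles to the extra links that create those cycles.

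Section 2 fixes notation and Section 3 explains the obstacles. Section 4 constructs the test vectors, Section 5 states the theorems, Section 6 evaluates the bounds, and Section 7 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Decentralized SGD and mixing matrices

With $n$ workers, decentralized SGD uses the update
$$x_{t+1,i}=\sum_jW_{ij}\,(x_{t,j}-\eta\, g_{t,j}),$$
where $g_{t,j}$ is a stochastic gradient of worker $j$.

A *mixing matrix* is a real matrix $W$ with $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$ and $W_{ij}\ge0$ for $i\ne j$. It need not be symmetric, and its diagonal may be negative. A *link* is a pair $\{i,j\}$ of distinct workers with $W_{ij}+W_{ji}>0$. The average degree $\bar d$ is twice the number of links divided by $n$. The *consensus factor* is
$$\rho(W)=\|W-J\|_2,\qquad J=\mathbf 1\mathbf 1^\top/n .$$
We write $\rho_d=2\sqrt{d-1}/d$.

### 2.2 Laplacian normalization

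For $q>1$, put
$$a=(q-1)^2,\qquad b=(q+1)^2,\qquad C=\tfrac12(q+1/q),$$
so that $1/C=\rho_{q^2+1}$. Symmetrizing $W$ preserves its links and does not increase $\rho(W)$. Hence, if $\rho(W)\le1/C$, the matrix
$$L=(q^2+1)\Big(I-\frac{W+W^\top}2\Big)$$
is the Laplacian of a connected graph with the same links and positive weights $w_{uv}$, and
$$a\le\lambda_2(L)\le\lambda_n(L)\le b. \tag{1}$$
Conversely, if a weighted Laplacian $L$ has eigenratio $\kappa=\lambda_n/\lambda_2$, the best matrix of the form $I-\alpha L$ has consensus factor $(\kappa-1)/(\kappa+1)$.

Our constructions use Friedman's theorem [7]: for a fixed integer $D\ge3$, a random $D$-regular graph on a growing even number of vertices has, with high probability, all nontrivial adjacency eigenvalues of modulus at most $2\sqrt{D-1}+o(1)$. The lower bounds do not use it.

## 3 Motivations

### 3.1 The regular argument: overview

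The Alon–Boppana argument uses test vectors that decay with the distance from a root. It needs spheres to grow by a factor of at most $d-1$. A bound on the average degree gives no such control, because paths preferentially visit hubs. Weights add a second difficulty, since a negligible link can change many distances. Finally, odd cycles prevent signs from alternating along all links, and alternation is what detects $\lambda_n$.

### 3.2 Lower degree can help

Attach one degree-one follower to each vertex of a nearly Ramanujan cubic graph. The average degree is $5/2$. With suitable weights, the consensus factor tends to $(\sqrt2+\sqrt{12})/5\approx0.9757$ or less, which is below $\rho_{5/2}\approx0.9798$ (Theorem 2). Imbalance is thus sometimes beneficial, and a proof for $d=3$ must account for degree-one workers precisely.

## 4 Proposed Method

Algorithm 1 takes a Laplacian satisfying (1) and produces test vectors certifying that it has many links. It is a device for the proof, and the workers do not run it. Throughout, $\varepsilon=(\log n)^{-1/2}$ and
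$$h(y)=y+1-\frac{(2-y)_+}{y}\qquad(y\ge1).$$

**Algorithm 1: Adjacent leader certificate**

1. Given a root $o$, give worker $u$ the *score* $K_u=\varepsilon\,[(L+\varepsilon I)^{-1}]_{ou}$, and put $k_u=\sqrt{K_u}$.
2. Sort the workers by decreasing score, breaking ties by index. A *leader* of $u$ is a neighbor $v$ that precedes $u$, written $u\to v$. Define
$$y_{uv}=k_v/k_u\ge1,\qquad N_u=\sum_{v:\,u\to v}(y_{uv}^2+1).$$
3. Set $\sigma_o=1$. Visit the other workers in order and assign signs $\sigma_u\in\{\pm1\}$, with fresh randomness at each worker, by step 4 or step 5.
4. **Interval rule** (for $q\le5/2$). Let $\theta=C$ if $q\le1.45$, and $\theta=1$ otherwise. Set $m_o=p_o=1$.
   - If $u$ has exactly one leader $v$, set $\sigma_u=-\sigma_v$, $m_u=1/y_{uv}$ and $p_u=\max\{1,\theta/y_{uv}\}$.
   - If $u$ has several leaders, let $Y_u=1+\sum_{v:\,u\to v}(\theta y_{uv}-1)$. Choose a leader $v$ with probability $(\theta y_{uv}-1)/(Y_u-1)$. Set $\sigma_u=-\sigma_v$, $m_u=\theta/Y_u$ and $p_u=\theta$.
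   - Output the vectors with entries $k_u(p_u+m_u)/2$ and $\sigma_uk_u(p_u-m_u)/2$.
5. **Flux rule** (for $q>5/2$). Set $s_o=0$, and $s_u=\sqrt{N_u-1}$ for $u\ne o$.
   - Let $v_1$ be a leader of $u$ with the largest ratio $y_1$, and let $c_u=y_1\,(h(y_1)/s_u-1)_+$.
   - With probability $c_u$, set $\sigma_u=-\sigma_{v_1}$. Otherwise choose $\sigma_u$ by a fair coin.
   - Output the vectors with entries $k_u$, $\;k_u\exp(i\pi\log k_u/\log q)$ and $\sigma_uk_us_u$.

Appendix A checks that these steps are well defined.

***The Scores:*** The score replaces the distance from the root. Summed over all roots, every worker has total score one. Hubs therefore get no extra weight, and the score-weighted mean of $N_u$ is exactly $\bar d$.

***The Interval Rule:*** Worker $u$ is represented by the interval $[m_u/k_u,\;p_u/k_u]$. With a single leader, this interval meets that of the leader, which lets us compare the energies of the two vectors link by link. Several leaders may have conflicting signs. We then lengthen the interval, and the larger value of $N_u$ pays for it.

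***The Flux Rule:*** At larger degrees, sign conflicts become too expensive for the interval rule. The complex vector has no such conflicts, because its phase depends only on the score. It controls the typical ratio $y_{uv}$, and the third vector converts this control into a count of links.

## 5 Theoretical analysis

### 5.1 The Ramanujan bound

**Theorem 1.** *Fix a real number $d\ge3$. Every $n\times n$ mixing matrix with at most $dn/2$ links satisfies*
$$\rho(W)\ \ge\ \frac{2\sqrt{d-1}}{d}-O_d\Big(\frac1{\sqrt{\log n}}\Big).$$
*Equivalently, the Laplacian of every connected graph with $n$ vertices, at most $dn/2$ edges and positive edge weights satisfies*
$$\frac{\lambda_n}{\lambda_2}\ \ge\ \frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}-O_d\Big(\frac1{\sqrt{\log n}}\Big).$$
*For every integer $d\ge3$, both bounds are attained up to $o(1)$ as $n\to\infty$ through even values.*

Some requirement such as preservation of the average is needed. On a star, workers that simply copy the hub agree after one step. The leader-weighted matrices of AL-DSGD do not preserve the average in general, so Theorem 1 covers its base matrices $I-\alpha L$ and does not cover its leader term.

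### 5.2 Sparse topologies

Define
$$\delta(\rho,Y)=\frac{(1-\rho^2)\,Y^2(Y^2-1)}{(Y-\rho)^2}.$$

**Theorem 2.**

*(a) Fix $\rho\in[\rho_3,1)$. Every mixing matrix with $\rho(W)\le\rho$ has*
$$\bar d\ \ge\ 2+\min_{Y\ge1/\rho}\delta(\rho,Y)-O_\rho\Big(\frac1{\sqrt{\log n}}\Big).$$

*(b) Let $D\ge3$ and $j\ge2$ be integers, put $Y=\sqrt{D-1}$, and let $\rho\in(0,1)$ solve $j(1-\rho^2)Y^2=(Y-\rho)^2$. There are arbitrarily large mixing matrices with $\rho(W)\le\rho+o(1)$ and*
$$\bar d=2+\frac{D-2}{j}=2+\delta(\rho,Y).$$

The two parts differ only in the integrality of $D$ and $j$. As $\rho\to1$,
$$\frac{\delta(\rho,Y)}{1-\rho}\to\frac{2Y^2(Y+1)}{Y-1}.$$
The minimum of this function is $22.18\ldots$, attained at the golden ratio, while $D=4$ gives $22.39\ldots$. The best spectral gap per unit of $\bar d-2$ is thus determined to within one percent in this limit.

### 5.3 Dynamic communication graphs

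**Corollary 3.** *Fix $d\ge3$. If a random mixing matrix $W$ only uses links of one fixed graph with at most $dn/2$ links, then $\|\mathbb E[W^\top W]-J\|_2\ge\rho_d^2-o(1)$. In contrast, for integer $d$, a uniformly random relabeling of any $d$-regular graph, with equal weights on each closed neighborhood, has $\|\mathbb E[W^\top W]-J\|_2<1/(d+1)$.*

The second statement is an elementary computation. Since $1/(d+1)<\rho_d^2$, it shows together with Theorem 1 that fresh random relabeling beats every large fixed topology in mean square, with the same number of links per round. This supports the use of changing placements in [5], although that work cycles through two or three fixed placements.

## 6 Numerical illustration

The table evaluates the limits as $n\to\infty$. The lower bound for $d=5/2$ comes from numerical minimization in Theorem 2(a). No training experiments were run.

| Average degree $d$ | $\rho_d$ | Lower bound on $\rho(W)$ | Achieved |
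|---|---|---|---|
| 5/2 | 0.9798 | 0.9752 | 0.9757 |
| 3 | 0.9428 | 0.9428 | 0.9428 |
| 4 | 0.8660 | 0.8660 | 0.8660 |
| 8 | 0.6614 | 0.6614 | 0.6614 |
| 16 | 0.4841 | 0.4841 | 0.4841 |

## 7 Conclusions

For fixed average-preserving mixing with nonnegative link weights, the Ramanujan value is an asymptotic lower bound at every average degree $d\ge3$. It is the exact asymptotic optimum at every integer $d\ge3$. Below three, networks with degree-one followers can do better. We do not determine the exact optimum at fractional degrees, and we do not treat negative link weights.

## A Proof for Theorem 1

Assume (1) and $n\ge3$. We may also assume $\bar d\le q^2+3$, since otherwise every lower bound on $\bar d$ below is trivial. Constants in $O(\cdot)$ depend only on $q$ and are bounded on compact subsets of $(1,\infty)$.

### A.1 Properties of the scores

The matrix $\varepsilon(L+\varepsilon I)^{-1}$ is symmetric with unit row sums. Its entries are positive because the graph is connected. For a fixed root, the vector $K$ of scores satisfies
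$$(LK)_u=\varepsilon(\mathbf 1_{u=o}-K_u). \tag{2}$$
Thus every $u\ne o$ has a neighbor of strictly larger score, and the root comes first in the order.

Let $\mathbb E_o$ denote the uniform average over roots. Define the score-weighted mean and the *flux* by
$$\langle g\rangle=\mathbb E_o\sum_uK_ug_u,\qquad \varphi_{uv}=w_{uv}(K_v-K_u)\ge0\quad(u\to v).$$

**Lemma 4.**

*(i) $\langle1\rangle=1$, $\langle N\rangle=\bar d$ and $\langle\mathbf 1_{u=o}\rangle=O(\varepsilon)$.*

*(ii) For every root and every vector $\psi$,*
$$\sum_{u\to v}\varphi_{uv}(\psi_v-\psi_u)=\varepsilon\Big(\psi_o-\sum_uK_u\psi_u\Big).$$

*(iii) If real vectors $f$, depending on the root, satisfy $|f_u|\le2k_u$, then $\mathbb E_o f^\top Lf\ge a\,\mathbb E_o\|f\|^2-O(\varepsilon)$.*

*Proof.* (i) We have $\sum_uK_uN_u=\sum_{u\to v}(K_u+K_v)$. Summed over roots, each link contributes $2$. Also, $\langle\mathbf 1_{u=o}\rangle$ is the normalized trace of $\varepsilon(L+\varepsilon I)^{-1}$, which is at most $1/n+\varepsilon/a$.

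(ii) The left side is $\psi^\top LK$. Apply (2).

(iii) Since $L_{uu}\le b$, equation (2) gives
$$\sum_vw_{uv}K_v\le(b+\varepsilon)K_u,\qquad K_o\ge\frac{\varepsilon}{b+\varepsilon}.$$
Apply (ii) with $\psi=\log K$, and use $\log y_{uv}^2\le N_u$. This yields
$$\varepsilon\,\langle-\log K\rangle\le(b+\varepsilon)\bar d+\varepsilon\log(1+b/\varepsilon)=O(1).$$
By Markov's inequality, $\langle\mathbf 1\{K_u\le n^{-1/2}\}\rangle=O(1/(\varepsilon\log n))=O(\varepsilon)$.

At most $\sqrt n$ scores exceed $n^{-1/2}$. Applying Cauchy–Schwarz separately to the large and the small scores gives
$$\mathbb E_o\,\frac1n\Big(\sum_uk_u\Big)^2\le\frac2{\sqrt n}+O(\varepsilon)=O(\varepsilon).$$
Now use $f^\top Lf\ge a\big(\|f\|^2-(\sum_uf_u)^2/n\big)$. ∎

### A.2 The interval rule

In this subsection $1<q\le5/2$. Put $T_u=p_u^2+m_u^2-2Cp_um_u$.

**Lemma 5.** $\langle T\rangle\ge-O(\varepsilon)$.

*Proof.* Every worker satisfies $0<m_u\le1\le p_u\le\theta\le1.07$. For a worker with several leaders we have $Y_u>1$, and $Y_u\ge\theta y_{uv}$ for each leader $v$.

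Define $t_u=(p_u+m_u)/(2k_u)$ and $r_u=(p_u-m_u)/(2k_u)$. We claim that every link $u\to v$ satisfies
$$\mathbb E_\sigma(\sigma_ur_u-\sigma_vr_v)^2\ge(t_u-t_v)^2. \tag{3}$$
Write $y=y_{uv}$, $p=p_u$, $m=m_u$, $p'=p_v/y$, $m'=m_v/y$ and $P=\Pr(\sigma_u\ne\sigma_v)$. Then $0<m'\le1/y\le p'\le\theta$. After multiplication by $K_u$, (3) becomes
$$P\,(p-m)(p'-m')\ge(p-p')(m-m'). \tag{4}$$

If $v$ is the only leader, then $P=1$ and $m=1/y$. The difference of the two sides is $(p-m')(p'-m)\ge0$.

If there are several leaders, then $p=\theta\ge p'$, so we may assume $m>m'$. The sampling rule gives $P(p-m)\ge(\theta y-1)m$. Since $ym\le1$,
$$ym(p'-m')\ge m-ym\,m'\ge m-m'.$$
The left side of (4) is therefore at least $(\theta-1/y)(m-m')\ge(p-p')(m-m')$. This proves (3).

For any vector $z$, let $Kz$ denote the entrywise product. Expanding squares gives the ground-state identity
$$(Kz)^\top L(Kz)=\sum_{u\to v}w_{uv}K_uK_v(z_u-z_v)^2+\sum_{u\to v}\varphi_{uv}(K_vz_v^2-K_uz_u^2).$$
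For $z=t$ and for $z=\sigma r$ we have $K_uz_u^2\le\theta^2$, so the last sum is $O(\varepsilon)$ by Lemma 4(ii).

Let $f=Kt$ and $F=K\sigma r$. By Lemma 4(iii), (3) and (1),
$$a\,\mathbb E_o\|f\|^2\le\mathbb E_of^\top Lf+O(\varepsilon)\le\mathbb E_o\mathbb E_\sigma F^\top LF+O(\varepsilon)\le b\,\mathbb E_o\|F\|^2+O(\varepsilon).$$
Finally, $b\|F\|^2-a\|f\|^2=q\sum_uK_uT_u$. ∎

**Lemma 6.** *Let $u\ne o$.*

*(i) If $\sqrt2\le q\le5/2$, then $T_u\le\gamma\,(N_u-q^2-1)$, where $\gamma=(q^2-1)/(2q^4)$.*

*(ii) If $1<q\le\sqrt2$, then $T_u+C^2-1\le\gamma_*(N_u-2)$, where $\gamma_*=\max_{Y\ge C}(C-1/Y)^2/(Y^2-1)$.*

*Proof.* Define
$$\tau(y)=1-\frac{2C}y+\frac1{y^2}=\Big(C-\frac1y\Big)^2-(C^2-1).$$

*One leader, of ratio $y\ge\theta$.* Here $N_u=y^2+1$ and $T_u=\tau(y)$. Part (ii) is the definition of $\gamma_*$. For (i), use the identity
$$\gamma(y^2-q^2)-\tau(y)=\frac{(y-q)^2}{2q^4y^2}\Big[(q^2-1)\,y(y+2q)-2q^2\Big]. \tag{5}$$
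The bracket increases with $y$, so it suffices to check it at $y=\theta$.

- If $\theta=C$, it is at least $(q^2-1)(q^2+2)-2q^2=(q^2-2)(q^2+1)\ge0$.
- If $\theta=1$, it equals $2q^3-(q+1)^2$, which is positive for $q\ge1.45$.

*One leader, of ratio $y<\theta=C$.* Here $T_u=-(C^2-1)/y^2$. Part (i) follows from
$$\gamma y^2(q^2-y^2)\le\frac{\gamma q^4}4=\frac{q^2-1}8\le\frac{(q^2-1)^2}{4q^2}=C^2-1,$$
whose last inequality is exactly the condition $q^2\ge2$. For (ii), we have $T_u+C^2-1\le(C^2-1)(y^2-1)$. Taking $Y=\sqrt2$ and using $C\le3/(2\sqrt2)$ gives
$$\gamma_*\ge(C-1/\sqrt2)^2\ge C^2-1.$$

*Several leaders.* Write $Y=Y_u$, so that $T_u=\theta^2\tau(Y)$. Summing $y^2\ge4(\theta y-1)/\theta^2$ over the leaders gives
$$N_u-2\ge\max\{2,\;4(Y-1)/\theta^2\}. \tag{6}$$

Suppose first that $\theta=1$. By (6), it suffices to show $\tau(Y)\le\gamma(4Y-3-q^2)$. For $1\le Y\le3$ this follows from (5), because $Y^2\le4Y-3$. For $Y\ge3$ it then follows from
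$$\tau'(Y)\le\tau'(3)=\frac{6C-2}{27}<0.25<4\gamma,$$
where we used $q\le5/2$.

Suppose now that $\theta=C\le1.07$. Then $T_u+C^2-1\le C^2(C-1/Y)^2$. Write $C-1/Y=(C-1)+(1-1/Y)$. Using $1-1/Y\le\sqrt{Y-1}/2$ and (6), we get
$$T_u+C^2-1\le\beta^2(N_u-2),\qquad\beta=C\Big(\frac{C-1}{\sqrt2}+\frac C4\Big).$$
The inequality $\beta\le C-1/\sqrt2$ holds at $C=1$ and at $C=1.07$, hence in between by convexity. This proves (ii). For $\sqrt2\le q\le1.45$ we have $\beta^2<0.116<0.124<\gamma$ and $\gamma(q^2-1)\le C^2-1$. This proves (i). ∎

Average Lemma 6(i). The root contributes only $O(\varepsilon)$ by Lemma 4(i), so Lemma 5 gives
$$\bar d\ge q^2+1-O(\varepsilon)\qquad(\sqrt2\le q\le5/2). \tag{7}$$

### A.3 The flux rule

Now let $q>5/2$. Define a measure $\mu$ on $(1,\infty)$ by
$$\int g\,d\mu=\mathbb E_o\sum_{u\to v}\varphi_{uv}\,g(y_{uv}).$$
Links with $y_{uv}=1$ carry no flux and are omitted. Put
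$$A(y)=\frac{y-1}{y+1},\qquad H(y)=\frac{a\,y}{q\,(y-1)^2}\,\sin^2\frac{\pi\log y}{2\log q}.$$

**Lemma 7.** *The following inequalities hold:*
$$\int A\,d\mu\ge a-O(\varepsilon),\qquad\int A\,(H-1)\,d\mu\le O(\varepsilon), \tag{8}$$
$$b(\bar d-1)\ge\frac{q^2}a\int\Big[2(q-1)h(y)-q^2(1-y^{-2})\Big]d\mu-O(\varepsilon). \tag{9}$$

*Proof.* The vector $k$ has norm one and mean energy $\mathbb E_o\,k^\top Lk=\int A\,d\mu$. Lemma 4(iii) gives the first inequality of (8).

The complex output vector also has norm one. The squared modulus of its difference across a link is
$$K_u\Big[(y-1)^2+4y\sin^2\frac{\pi\log y}{2\log q}\Big].$$
Hence $\int A\,d\mu+(4q/a)\int AH\,d\mu\le b=a+4q$. Combined with the first inequality, this gives the second.

For (9), note that $s_u\ge y_1$ and $h(y_1)\le y_1+1$, so $c_u\in[0,1]$. Put $\chi_{uv}=-\sigma_u\sigma_v$. We claim that every leader $v$ of $u$ satisfies
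$$s_u\Big(1+\frac{\mathbb E_\sigma\chi_{uv}}{y_{uv}}\Big)\ge h(y_{uv}). \tag{10}$$
If $c_u=0$, then $\mathbb E_\sigma\chi_{uv}=0$ and $s_u\ge h(y_1)\ge h(y_{uv})$, since $h$ is increasing.

If $c_u>0$, then (10) is an equality for $v_1$. Any other leader, of ratio $y_2$, has $\mathbb E_\sigma\chi_{uv}\ge-c_u$. It therefore suffices to show
$$s_u(y_1+y_2)\ge y_1h(y_1)+y_2h(y_2).$$
Let $S=y_1+y_2$ and $s=\sqrt{y_1^2+y_2^2+1}\le s_u$. Then
$$sS-(y_1^2+y_2^2+S)=(s-1)(S-1-s)=\frac{2(s-1)}{S-1+s}\,\big[(y_1-1)(y_2-1)-1\big].$$
The fraction lies in $[0,1]$, and the bracket is at least $-(2-y_1)_+-(2-y_2)_+$. Since $yh(y)=y^2+y-(2-y)_+$, this proves (10).

Let $F_u=\sigma_uk_us_u$ and $g=q^2/(q-1)$. Apply $X^2\ge2zX-z^2$ with $X=k_vs_v+\chi_{uv}k_us_u$ and $z=g(K_v-K_u)/k_v$. This gives
$$w_{uv}(F_u-F_v)^2\ge\varphi_{uv}\Big[2g\Big(s_v+\frac{\chi_{uv}s_u}{y_{uv}}\Big)-g^2(1-y_{uv}^{-2})\Big].$$
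Sum over links and average over roots and signs. By Lemma 4(ii), replacing $s_v$ by $s_u$ changes the total by at most $2g\varepsilon\langle s\rangle=O(\varepsilon)$. Then (10) bounds the right side below by the right side of (9). The left side is at most $b\langle s^2\rangle=b(\bar d-1)+O(\varepsilon)$. ∎

The remaining ingredient is a scalar inequality, proved in Appendix A.5.

**Lemma 8.** *For all $q\ge5/2$ and $y>1$,*
$$2(a-2)\,(H(y)-1)+2(q-1)\frac{h(y)}{A(y)}\ \ge\ b+q^2\Big(1+\frac1y\Big)^2. \tag{11}$$

Multiply (11) by $A(y)$, and note that $A(y)(1+1/y)^2=1-y^{-2}$. Since $a>2$, Lemma 7 gives
$$b(\bar d-1)\ge\frac{q^2}a\int A\,\big[b-2(a-2)(H-1)\big]\,d\mu-O(\varepsilon)\ge q^2b-O(\varepsilon).$$
Therefore
$$\bar d\ge q^2+1-O(\varepsilon)\qquad(q>5/2). \tag{12}$$

### A.4 Completing the proof

Fix $d\ge3$. Choose $B$ larger than the constants in (7) and (12) for all $q$ with $q^2+1\in[d,d+1]$. For large $n$, define $q$ by $q^2+1=d+B\varepsilon$.

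If $\rho(W)\le\rho_{d+B\varepsilon}$, then (1) holds. Either (7) or (12) then gives $\bar d>d$, a contradiction. Hence
$$\rho(W)>\rho_{d+B\varepsilon}=\rho_d-O_d(\varepsilon).$$
The eigenratio form follows from Section 2.2.

For integer $d$, take $W$ to be the adjacency matrix of a random $d$-regular graph divided by $d$. Friedman's theorem gives $\rho(W)\le\rho_d+o(1)$. ∎

### A.5 Proof for Lemma 8

Write $M=h/A$. We distinguish three cases, which together cover all $q\ge5/2$ and $y>1$.

**Case 1: $y\ge5/2$, or $y\ge2$ and $q\le16$.** Here $M=(y+1)^2/(y-1)$. Multiplying (11) by $q(y-1)^2/(2y)$ and expanding shows that it is equivalent to
$$(q-y)^2R\ \ge\ a(a-2)\cos^2\frac{\pi\log y}{2\log q},\qquad R=q(q-1)-\frac q{2y}-\frac1{y^2}-\frac q{2y^3}. \tag{13}$$

We have $|\cos(\pi x/2)|\le|1-x^2|$ for $x\ge0$. This follows from the product formula for the cosine when $x\le3$, and is trivial otherwise.

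The function $(\log y)^2/(y-1.36)$ decreases for $y>1.36$, because $y(2-\log y)\le e<2.72$. Comparing its values at $y$ and at $q$ gives
$$\Big|\cos\frac{\pi\log y}{2\log q}\Big|\le\Big|1-\frac{(\log y)^2}{(\log q)^2}\Big|\le\frac{|q-y|}{q-1.36}.$$

Put $x=q-1$. For $y\ge5/2$ we have $R\ge x^2+0.768x-0.392$. For $y\ge2$ we have $R\ge x^2+0.6875x-0.5625$. In both parts of this case, therefore, $R\ge x^2+0.72x-1.2$. Finally,
$$(x-0.36)^2(x^2+0.72x-1.2)\ge x^4-1.59x^2+0.95x-0.16\ge x^4-2x^2=a(a-2).$$
This proves (13).

**Two observations for the remaining cases.** For $1<y\le q$,
$$\sqrt H=\sin\Big(\frac{\pi\log y}{2\log q}\Big)\,\frac{\sinh(\frac12\log q)}{\sinh(\frac12\log y)}.$$
Since $\sin x/x$ decreases on $(0,\pi/2]$ and $\sinh x/x$ increases, $H$ decreases in $y$ and increases in $q$ on this range.

Next, for $y\le2$ write $1/y=\frac12+\xi$ with $0\le\xi<\frac12$. Then
$$M=\Big(\frac32+\xi\Big)\Big(2+\frac1{1/4-\xi^2}\Big)\ge9+6\xi+24\xi^2. \tag{14}$$
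For $y\ge2$ we have $M=(y+1)^2/(y-1)\ge8$.

**Case 2: $y\le5/2$ and $q\ge16$.** At $(y,q)=(5/2,16)$ we have $H=3.84\ldots$, so $H\ge7/2$ throughout this case. The left side of (11) is thus at least
$$5(q^2-2q-1)+16(q-1)\ge(q+1)^2+4q^2,$$
and this is at least the right side.

**Case 3: $y\le2$ and $5/2\le q\le16$.** Put $z=q-2$, so that $a-2=z^2+2z-1$. By (14),
$$b+q^2\Big(1+\frac1y\Big)^2-2(q-1)M\le\frac{13}4z^2-3z+3z^2\xi-(44+44z-z^2)\xi^2.$$
Maximizing over $\xi$ bounds the right side by $(13/4+\omega)z^2-3z$, where
$$\omega=\frac{9z^2}{4(44+44z-z^2)}$$
increases with $z$. It remains to show
$$\Big(\frac{13}4+\omega\Big)z^2-3z-2(H-1)(z^2+2z-1)\le0.$$
On each range below, we bound $H$ by its value at $y=2$ and the smallest $q$. We bound $\omega$ by its value at the largest $q$.

| Range of $q$ | Range of $z$ | $H\ge$ | $\omega\le$ | Upper bound on the expression |
|---|---|---|---|---|
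| $[5/2,4]$ | $[1/2,2]$ | 1.54 | 0.08 | $2.25z^2-5.16z+1.08$ |
| $[4,8]$ | $[2,6]$ | 2.25 | 0.3 | $1.05z^2-8z+2.5$ |
| $[8,16]$ | $[6,14]$ | 3 | 1 | $0.25z^2-11z+4$ |

Each quadratic is convex and negative at both ends of its range. ∎

## B Proof for Theorem 2

**(a)** Choose $q\in(1,\sqrt2]$ with $C=1/\rho$. Lemmas 4(i), 5 and 6(ii) give
$$C^2-1\le\gamma_*(\bar d-2)+O(\varepsilon).$$
Since $(C^2-1)/\gamma_*=\min_{Y\ge1/\rho}\delta(\rho,Y)$, the claim follows.

**(b)** Take a $D$-regular core given by Friedman's theorem. Its nonzero Laplacian eigenvalues $\nu$ lie within $o(1)$ of the interval $[(Y-1)^2,(Y+1)^2]$. Attach $j-1$ followers of degree one to each core vertex, so that the average degree is $2+(D-2)/j$. Give the core links weight $w$ and the follower links weight $x$, where
$$w=\frac{Y-\rho}{Y(Y^2-1)},\qquad x=\frac{(1-\rho^2)Y}{Y-\rho}.$$
Note that $1-\rho<x<1+\rho$. Let $L$ be the resulting Laplacian, and put $W=I-L$.

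Vectors that vanish on the core and sum to zero over each group of followers have eigenvalue $x$. The rest of the space splits into two-dimensional blocks, one for each core eigenvalue $\nu$. The eigenvalues $\lambda$ of a block solve
$$w\nu=\lambda+\frac{(j-1)x\lambda}{x-\lambda}. \tag{15}$$
The two roots lie on opposite sides of $x$, and both increase continuously with $\nu$.

For $\nu=0$, the roots are $0$ and $jx=1-\rho/Y$. The equation defining $\rho$ gives
$$(j-1)(1-\rho^2)=\frac{\rho\,(\rho(Y^2+1)-2Y)}{Y^2}.$$
Using this identity, the right side of (15) equals $w(Y-1)^2$ at $\lambda=1-\rho$, and $w(Y+1)^2$ at $\lambda=1+\rho$. All nonzero eigenvalues of $L$ therefore lie within $o(1)$ of $[1-\rho,1+\rho]$, so $\rho(W)\le\rho+o(1)$. ∎

## C Proof for Corollary 3

The matrix $\mathbb EW$ is a mixing matrix with at most $dn/2$ links, and
$$\mathbb E[W^\top W]-J=\mathbb E\big[(W-J)^\top(W-J)\big]\succeq(\mathbb EW-J)^\top(\mathbb EW-J).$$
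Theorem 1 gives the first claim.

For a uniformly random relabeling, $\mathbb E[W^\top W]-J$ commutes with all permutation matrices and annihilates $\mathbf 1$. It is therefore a multiple of $I-J$. Its trace is $n/(d+1)-1$, so its norm is
$$\frac{n/(d+1)-1}{n-1}<\frac1{d+1}.$$
∎
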